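# A stronger formulation for the two-stage stochastic Steiner tree problem with a smaller worst-case gap

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a new integer linear programming (ILP) formulation for the two-stage stochastic Steiner tree problem with arbitrary non-negative costs and explicitly listed scenarios. It adds polynomially many continuous variables and constraints to the flow-balance formulation of Leitner, Ljubić, Luipersbeck and Sinnl, the strongest previous model known to us. Its linear programming (LP) bound is never smaller than theirs. On a family of graphs with $n$ nodes, it exceeds both their LP bound and their exact Lagrangian bound by a factor $\Omega(\sqrt n)$.

The worst case improves as well. Both earlier bounds can miss the optimum by a factor $\Omega(n/\log n)$ with only $n/2$ scenarios. The new relaxation has integrality gap $O(n/2^{\frac12\sqrt{\log n}})$ on every instance with at most $2^{n^{1/6}}$ scenarios. The proof gives a randomized polynomial-time approximation algorithm with the same ratio on these instances.

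**Keywords** stochastic optimization, Steiner trees, extended formulations, integrality gap, Lagrangian relaxation

## 1 Introduction

In the two-stage stochastic Steiner tree problem, part of a network is bought before the terminals and the later prices are known. The network is completed once a scenario has been observed. We study the general version, in which each scenario has its own terminals and its own cost function.

**Definition 1 (Stochastic Steiner tree problem, SSTP).** An instance consists of a connected graph $G=(V,E)$, a root $r\in V$, first-stage costs $c^0\in\mathbb Q^E_{\ge0}$ and a finite scenario set $K$. Scenario $k$ has probability $p^k>0$, costs $c^k\in\mathbb Q^E_{\ge0}$ and terminals $T^k\ni r$, and $\sum_k p^k=1$. A solution consists of edge sets $E^0$ and $E^k$, $k\in K$, such that $E^0\cup E^k$ connects $T^k$ for every $k$. Its cost is $c^0(E^0)+\sum_k p^kc^k(E^k)$, and the minimum cost is denoted by OPT.

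*Our contribution* Leitner et al. [10] proved that their model $(\mathrm{SDC}_3^{FB})$ is strictly stronger than the earlier formulations. Their example raises the LP bound from 8.95 to 9. We introduce a polynomial-size extension $(\mathrm{SDC}_4)$ of that model and prove the following, where $n=|V|$.

- The LP bound of $(\mathrm{SDC}_4)$ is always at least that of $(\mathrm{SDC}_3^{FB})$ (Theorem 1).
- On an explicit family with $\mathrm{OPT}=\Theta(\sqrt n)$, the new bound is at least $\mathrm{OPT}/8$, while the LP and Lagrangian bounds of [10] are at most 2 (Theorem 2).
- Both bounds of [10] have gap $\Omega(n/\log n)$ on a family with $n/2$ scenarios (Theorem 3). On every instance, the gap of $(\mathrm{SDC}_4)$ is
$$O\big(n\,2^{-\frac12\sqrt{\log n}}+n^{4/5}\log(2|K|)\big),$$
and randomized rounding achieves this ratio in polynomial time (Theorem 4).

For polynomially many scenarios, the worst-case gap therefore drops by more than any fixed power of $\log n$. The results are theoretical. The model is large, and we report no experiments.

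*Outline* The rest of this section fixes notation and reviews earlier work. Section 2 presents the new model and compares it with the bounds of [10]. Section 3 develops the rounding algorithm, and Section 4 concludes.

*Notation* We follow [10] where possible and assume $n\ge2$. Logarithms are binary. The set $A$ contains both orientations of every edge, and arcs inherit the costs of their edges. For $H\subseteq E$, the set $A_H$ contains both orientations of the edges in $H$. The arcs entering and leaving a node set $W$ form $\delta^-(W)$ and $\delta^+(W)$. We put $\mathcal W^k=\{W\subseteq V\setminus\{r\}:W\cap T^k\neq\emptyset\}$ and write $x(H)=\sum_{e\in H}x_e$, and likewise for other vectors. The optimal value of a model is $v(\cdot)$, and the prefix "LP-" marks its relaxation. The *gap* of a lower bound is OPT divided by that bound.

### 1.1 Related works

Bomze et al. [2] introduced a semi-directed cut model for the SSTP. Zey [14] compared the undirected and semi-directed cut and flow models. Leitner et al. [10] improved on all of these, and recent work [12] still treats their method as the state of the art. Their formulation is

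$$
\begin{aligned}
(\mathrm{SDC}_3^{FB})\quad\min\ &\sum_{e\in E}c^0_ex_e+\sum_{k\in K}p^k\sum_{a\in A}c^k_az^k_a\\
\text{s.t. }&(w^k+z^k)(\delta^-(W))\ge1&&k\in K,\ W\in\mathcal W^k&&(1)\\
&w^k_{ij}+w^k_{ji}\le x_e&&k\in K,\ e=\{i,j\}\in E&&(2)\\
&(w^k+z^k)(\delta^-(i))\le(w^k+z^k)(\delta^+(i))&&k\in K,\ i\in V\setminus T^k&&(3)\\
&x,z,w\text{ binary.}
\end{aligned}
$$

Here $x$ selects first-stage edges, $w^k$ orients those used in scenario $k$, and $z^k$ selects second-stage arcs. The Lagrangian dual $(\mathrm{SDC}_3^{LD})$ of [10] omits (3), dualizes (2), and minimizes over the binary vectors satisfying (1). Theorem 5 of [10] asserts in particular that this dual has value OPT. Theorem 2 below shows that this equality fails in general.

Constant-factor approximations are known when second-stage costs are proportional to first-stage costs [8]. For scenario-dependent cost functions, Gupta, Hajiaghayi and Kumar [7] proved that the problem is as hard to approximate as Label Cover. For the related $k$-temporal Steiner network problem, a ratio of $k-\varepsilon$ is NP-hard for each fixed $k\ge2$ and $\varepsilon>0$ [9]. For the general SSTP with polynomially many scenarios, we know of no earlier ratio that is below $n/\log^c n$ for every constant $c$.

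Our construction uses several known ideas. Recursive bisection of paths goes back to Savitch [13]. It was used for approximation by Chekuri and Pál [3], and LPs over such recursions appear in work on robust paths [1, 11]. The product variables are those of Sherali and Adams [15]. Top-down rounding with conditional probabilities follows Garg, Konjevod and Ravi [5]. Chlamtáč, Makarychev and Vakilian [4] combine conditioning with a cardinality bound, and obtain sublinear ratios for minimum satisfying assignments of bounded-depth monotone circuits. What we add is a coupling of the bisections of all scenarios through one system of products of degree three, together with its analysis.

The weakness of (1)–(3) is that scenarios communicate only through single edges. Different scenarios can use the same fractional edges in unrelated combinations. The next section makes these combinations explicit.

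## 2 A new ILP formulation

We attach a *block* of variables and constraints to each edge set $H\subseteq E$ and integer $L\ge1$. Throughout, $h=2^L$. The block is meant to be active when fewer than $h$ edges of $H$ are bought in the first stage. All new variables are continuous and non-negative.

The block has a variable $u_S$ for every $S\subseteq H$ with $|S|\le3$. It indicates that the block is active and that all edges of $S$ are bought. These variables are shared by all scenarios and satisfy

$$
\begin{aligned}
x(H)&\ge h(1-u_\emptyset),&&&&(4)\\
\sum_{e\in H}u_{S\cup\{e\}}&\le h\,u_S&&S\subseteq H,\ |S|\le2.&&(5)
\end{aligned}
$$

A *commodity* $(k,t)$ consists of a scenario $k$ and a terminal $t\in T^k\setminus\{r\}$. For each commodity, the block describes an $r$–$t$ path by splitting it repeatedly at first-stage arcs of $A_H$.

Let $\vdash$ and $\dashv$ be symbols for the two ends of the path. For commodity $(k,t)$, put $\operatorname{head}(\vdash)=r$ and $\operatorname{tail}(\dashv)=t$. A *pair* $(a,b)$ has $a\in A_H\cup\{\vdash\}$ and $b\in A_H\cup\{\dashv\}$. It stands for the segment from $\operatorname{head}(a)$ to $\operatorname{tail}(b)$. We write $[a]$, $[a,b]$ and $[a,g,b]$ for the set of edges underlying the listed arcs, ignoring the two symbols.

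Each commodity has the following variables for every pair $(a,b)$ and level $\ell\in\{0,\dots,L\}$. The commodity index is suppressed.

- $\pi^\ell_{ab}$ indicates that the segment occurs at level $\ell$.
- $\sigma^\ell_{ab}$ indicates that it occurs there and is not split. We abbreviate $\sigma_{ab}=\sum_\ell\sigma^\ell_{ab}$.
- $\tau^\ell_{agb}$, for $\ell\ge1$ and $g\in A_H$, indicates that it is split at $g$.
- $f^{ab}\in\mathbb R^A_{\ge0}$ routes the segment if it is not split. This vector has no level index.

A term $\tau^\ell_{agb}$ is read as zero if $\ell=0$ or $g\notin A_H$. For all pairs and levels, the constraints for commodity $(k,t)$ are

$$
\begin{aligned}
&\pi^L_{\vdash\dashv}=u_\emptyset,\qquad \pi^L_{ab}=0\ \text{ for }(a,b)\neq(\vdash,\dashv),&&&&(6)\\
&\pi^\ell_{ab}=\sigma^\ell_{ab}+\sum_g\tau^\ell_{agb},&&&&(7)\\
&\pi^{\ell-1}_{ab}=\sum_{b'}\tau^\ell_{abb'}+\sum_{a'}\tau^\ell_{a'ab}&&\ell\ge1,&&(8)\\
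&\sigma_{ab}\le u_{[a,b]},\qquad \tau^\ell_{agb}\le u_{[a,g,b]}&&g\in A_H,&&(9)\\
&\sum_{\ell,a,b}\tau^\ell_{agb}\le w^k_g&&g\in A_H,&&(10)\\
&f^{ab}\text{ is a flow of value }\sigma_{ab}\text{ from }\operatorname{head}(a)\text{ to }\operatorname{tail}(b),&&&&(11)\\
&\sum_{a,b}f^{ab}_g\le z^k_g&&g\in A_H.&&(12)
\end{aligned}
$$

If $\operatorname{head}(a)=\operatorname{tail}(b)$, then (11) asks only for a circulation. Arcs outside $A_H$ have unlimited capacity.

**Definition 2.** Let $\mathcal H$ be the family of sets $\{e\in E:c^0_e>\gamma\}$, $\gamma\in\mathbb R$. Formulation $(\mathrm{SDC}_4)$ is $(\mathrm{SDC}_3^{FB})$ together with a separate block (4)–(12) for each $H\in\mathcal H$ and each $L\in\{1,\dots,\lceil\log n\rceil+2\}$.

The constraints depend on the costs only through the order of the first-stage costs.

**Theorem 1.** *Every feasible solution of $(\mathrm{SDC}_3^{FB})$ extends to a feasible solution of $(\mathrm{SDC}_4)$. Consequently,*
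$$v(\text{LP-SDC}_3^{FB})\le v(\text{LP-SDC}_4)\le v(\mathrm{SDC}_4)=\mathrm{OPT}.$$
*The blocks have $O(|K|\,n\,|E|^4\log^2 n)$ variables and constraints in total, and $(\text{LP-SDC}_4)$ is solvable in polynomial time.*

*Proof* Fix a binary feasible solution and a block. If $x(H)\ge h$, set all variables of the block to zero. Otherwise set $u_S=\prod_{e\in S}x_e$. Then $u_\emptyset=1$, so (4) holds. The left side of (5) equals $x(H)u_S$, so (5) holds too.

Fix a commodity $(k,t)$. By (1), the support of $w^k+z^k$ contains a simple directed $r$–$t$ path. Let $g_1,\dots,g_q$ be, in order, its arcs $g\in A_H$ with $w^k_g=1$. By (2), their edges are bought, so $q+1\le h$. Let $g_0$ be the symbol $\vdash$ and $g_{q+1}$ the symbol $\dashv$.

Start with $(g_0,g_{q+1})$ at level $L$. Leave a segment $(g_i,g_j)$ unsplit if $j=i+1$. Otherwise split it at $g_{\lfloor(i+j)/2\rfloor}$ and put both parts one level lower. Segments at level $\ell$ have $j-i\le2^\ell$, so no split is needed at level 0. Let $\pi,\sigma,\tau$ record this process. They satisfy (6)–(9). Each of $g_1,\dots,g_q$ is used for exactly one split, which gives (10).

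Route each unsplit segment along its part of the path, and set the other flows to zero. These parts are arc-disjoint, and their arcs $g\in A_H$ have $z^k_g=1$. Hence (11) and (12) hold.

The two models have the same objective, and $(\mathrm{SDC}_4)$ contains (1)–(3), so the relations between the values follow. There are $O(|E|\log n)$ blocks and at most $|K|n$ commodities. Each commodity contributes $O(|E|^3\log n)$ variables and constraints to a block. Finally, (1) can be separated by minimum cut computations. ∎

### 2.1 Fractional solutions as random trees

For a feasible solution of $(\text{LP-SDC}_4)$, write
$$C=\sum_{e\in E}c^0_ex_e,\qquad Z_k=\sum_{a\in A}c^k_az^k_a.$$
Its value is $C+\sum_kp^kZ_k$. Fix a block with $x(H)\le h/2$, so that $u_\emptyset\ge1/2$ by (4), and fix a commodity $(k,t)$. Give each edge $e\in H$ length $c^k_e$ and all other edges length zero. Let $d(a,b)$ be the resulting distance from $\operatorname{head}(a)$ to $\operatorname{tail}(b)$.

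Grow a random ordered binary tree whose root has label $(L,\vdash,\dashv)$. A node with label $(\ell,a,b)$ becomes a leaf with probability $\sigma^\ell_{ab}/\pi^\ell_{ab}$. With probability $\tau^\ell_{agb}/\pi^\ell_{ab}$ it *splits at* $g$ and gets the children $(\ell-1,a,g)$ and $(\ell-1,g,b)$. By (6) and (8), only labels with $\pi^\ell_{ab}>0$ occur. By (7), the probabilities sum to one.

From left to right, the leaves carry pairs $(\vdash,g_1),(g_1,g_2),\dots,(g_q,\dashv)$, where $g_1,\dots,g_q$ are the splitting arcs, possibly with repetitions.

**Lemma 1.** *In this random tree:*

*(a) The expected number of leaves with pair $(a,b)$ is $\sigma_{ab}/u_\emptyset$. The expected number of nodes labelled $(\ell,a,b)$ that split at $g$ is $\tau^\ell_{agb}/u_\emptyset$.*

*(b) The expected sum of $c^0_g$ over all splits is at most $2C$. The expected sum of $d(a,b)$ over all leaves is at most $2Z_k$.*

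*Proof* We show by downward induction on $\ell$ that the expected number of nodes labelled $(\ell,a,b)$ is $\pi^\ell_{ab}/u_\emptyset$. For $\ell=L$ this is (6). If it holds at level $\ell$, then the expected numbers of leaves and splits there are $\sigma^\ell_{ab}/u_\emptyset$ and $\tau^\ell_{agb}/u_\emptyset$. The two sums in (8) count left and right children, so the statement holds at level $\ell-1$. This proves (a).

By (a), (10) and (2), the first expectation in (b) is at most $\sum_gc^0_gw^k_g/u_\emptyset\le2C$. The flow $f^{ab}$ has total length at least $\sigma_{ab}d(a,b)$. Thus (12) gives $\sum_{a,b}\sigma_{ab}d(a,b)\le Z_k$, and the second bound follows from (a). ∎

### 2.2 Comparison between $(\mathrm{SDC}_3^{FB})$ and $(\mathrm{SDC}_4)$

We bound the two earlier relaxations by averaging over paths. For the Lagrangian dual, this is the standard convexification argument [6].

**Lemma 2.** *Let $T^k=\{r,t\}$ for all $k$, and let $X_0$ be a set of $m$ edges with first-stage cost 1. Suppose that each scenario $k$ has $M$ edge-disjoint $r$–$t$ paths whose edges outside $X_0$ have $c^k_e=0$. Then $v(\text{LP-SDC}_3^{FB})$ and $v(\mathrm{SDC}_3^{LD})$ are both at most $m/M$.*

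*Proof* Orient one of the paths from $r$ to $t$. Record its arcs over $X_0$ in $w^k$ and its other arcs in $z^k$. This gives a binary vector satisfying (1) and (3) for scenario $k$. Average over the $M$ paths of each scenario, and set $x_e=1/M$ on $X_0$ and $x_e=0$ elsewhere. The resulting point satisfies (1)–(3) and costs $m/M$.

The Lagrangian function is minimized over the product of $\{0,1\}^E$ and the binary solution sets of (1) for the individual scenarios. Our point lies in the convex hull of this product. For fixed non-negative multipliers the function is linear, and its penalty terms are non-positive at our point by (2). Its minimum is therefore at most $m/M$. ∎

**Theorem 2.** *For every integer $\mu\ge3$ there is an instance with $n=2\mu^2+2$ nodes and $\mu^2$ scenarios such that $\mathrm{OPT}=2\mu$ and*
$$v(\text{LP-SDC}_3^{FB})\le2,\qquad v(\mathrm{SDC}_3^{LD})\le2,\qquad v(\text{LP-SDC}_4)\ge\mu/4.$$

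*Proof* Let $M=\mu^2$. The nodes are $r$, $t$, and $\alpha_i,\beta_i$ for $i\in\mathbb Z_M$. The *outer* edges $e_i=\{r,\alpha_i\}$ and $e'_j=\{\beta_j,t\}$ have first-stage cost 1. The *middle* edges $\{\alpha_i,\beta_j\}$, for all $i,j$, have first-stage cost $16\mu$. Scenario $k\in\mathbb Z_M$ has probability $1/M$ and terminals $r,t$. Its cost is zero on the matching $\{\{\alpha_i,\beta_{i+k}\}:i\in\mathbb Z_M\}$ and $16\mu M$ on all other edges. Lemma 2, applied to the $2M$ outer edges, gives the two upper bounds.

A solution of cost below $16\mu$ buys only outer edges in the first stage and only free edges afterwards. Suppose it buys $e_i$ for $i\in I$ and $e'_j$ for $j\in J$. Feasibility requires $J-I=\mathbb Z_M$. Thus $|I||J|\ge M$ and $|I|+|J|\ge2\mu$. The sets $I=\{0,\dots,\mu-1\}$ and $J=\mu\mathbb Z_M$ attain this bound, so $\mathrm{OPT}=2\mu$.

Now take an optimal solution of $(\text{LP-SDC}_4)$, of value $v\le2\mu$. Let $L\ge1$ be least with $h\ge2v$. Then $h\le\max\{2,4v\}\le4n$, so the block $(E,L)$ is present. It satisfies $x(E)\le C\le v\le h/2$.

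Consider the random tree of commodity $(k,t)$ in this block. We have $C\le2\mu$ and $Z_k\le2\mu M$. By Lemma 1(b) and Markov's inequality, the probability that some split uses a middle edge is at most $1/4$. A positive distance is at least $16\mu M$, so the probability that some leaf has $d(a,b)>0$ is also at most $1/4$.

With probability at least $1/2$, neither event occurs. Then $g_1,\dots,g_q$ is an $r$–$t$ walk of outer arcs in the graph obtained by contracting the matching of scenario $k$. Its first arc entering $t$ is $(\beta_{i+k},t)$ for some $i$. The walk has not visited $t$ before, so the preceding arc is $(r,\alpha_i)$. These two arcs form the pair of a leaf. Lemma 1(a) and (9) now give
$$\sum_{i}u_{\{e_i,e'_{i+k}\}}\ge u_\emptyset/2\qquad\text{for every }k.$$
Summing over $k$ and applying (5) twice yields
$$Mu_\emptyset\le2\sum_{i,j}u_{\{e_i,e'_j\}}\le\sum_{e\in E}\sum_{\bar e\in E}u_{\{e,\bar e\}}\le h^2u_\emptyset.$$
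Hence $h\ge\mu\ge3$. Since $h\le\max\{2,4v\}$, we obtain $v\ge\mu/4$. ∎

### 2.3 Worst-case gaps

The gaps of the earlier bounds can be nearly linear in $n$.

**Theorem 3.** *For infinitely many $n$ there is an instance with $n$ nodes and $n/2$ scenarios such that*
$$\mathrm{OPT}\ge\frac{n-2}{4\log n}\,\max\{v(\text{LP-SDC}_3^{FB}),\,v(\mathrm{SDC}_3^{LD})\}.$$

*Proof* For $s\ge2$, put $M=2^{s-1}$, $m=sM$ and $n=2m+2$. Let $G$ be the complete graph on $n$ nodes, including $r$ and $t$. Let $X_0$ be a perfect matching of $V\setminus\{r,t\}$.

Choose $m+1$ independent uniform partitions of $X_0$ into $M$ groups of $s$ edges. Fix $X\subseteq X_0$ with $|X|\le m/2$. One partition has a group inside $X$ with probability at most $M2^{-s}=1/2$, so all of them do with probability at most $2^{-m-1}$. There are at most $2^m$ such sets $X$. We can therefore fix the partitions so that no such $X$ contains a group from each partition.

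Make each partition a scenario of probability $1/(m+1)$ with terminals $r,t$. Extend each of its groups to an $r$–$t$ path by $s+1$ *connector* edges. The $M$ paths of a scenario are internally node-disjoint. Let $c^k$ be zero on the connectors of scenario $k$ and $m(m+1)$ elsewhere. Let $c^0$ be 1 on $X_0$ and $m$ elsewhere.

A solution of cost at most $m/2$ buys at most $m/2$ edges in the first stage, all from $X_0$, and only its own connectors in each scenario. Its first stage must then contain a group from every partition, which is impossible. So $\mathrm{OPT}>m/2=(n-2)/4$. By Lemma 2, both bounds are at most $s\le\log n$. ∎

The new relaxation has a smaller worst case. The following theorem is proved in Section 3.

**Theorem 4.** *Every SSTP instance satisfies*
$$\mathrm{OPT}\le O\big(n\,2^{-\frac12\sqrt{\log n}}+n^{4/5}\log(2|K|)\big)\cdot v(\text{LP-SDC}_4).$$
*A randomized polynomial-time algorithm finds a solution within this bound with probability at least $1/2$. If $\log|K|\le n^{1/6}$, the factor is $O(n\,2^{-\frac12\sqrt{\log n}})$.*

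### 2.4 Hierarchy of formulations

Theorems 1 and 2 place $(\mathrm{SDC}_4)$ strictly above $(\mathrm{SDC}_3^{FB})$, and hence above every formulation in the hierarchy of [10]. Table 1 summarizes the quantitative comparison. We do not claim that the new LP bound is at least the Lagrangian bound on every instance. The latter solves NP-hard subproblems exactly.

**Table 1** Gaps of the three lower bounds.

| Bound | Instances of Theorem 2 | Worst case with at most $n$ scenarios |
|---|---|---|
| $\text{LP-SDC}_3^{FB}$ | $\Omega(\sqrt n)$ | $\Omega(n/\log n)$ |
| $\mathrm{SDC}_3^{LD}$ | $\Omega(\sqrt n)$ | $\Omega(n/\log n)$ |
| $\text{LP-SDC}_4$ | at most 8 | $O(n\,2^{-\frac12\sqrt{\log n}})$ |

## 3 Algorithmic framework

Fix an optimal solution of $(\text{LP-SDC}_4)$, of value $v=C+\sum_kp^kZ_k$, and any $L$ allowed by Definition 2. We work in the block $(H,L)$ with
$$H=\{e\in E:c^0_e>2C/h\}.$$
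Then $x(H)\le h/2$, also when $C=0$, so Lemma 1 applies. Put
$$\theta=\frac1{36Lh^2},\qquad N=72L(L+1)h^3.$$

The algorithm buys a spanning forest of the cheap edges $E\setminus H$. It chooses edges of $H$ by a sampling procedure that uses only the shared variables $u$ of the block. One run of this procedure serves any given commodity with constant probability.

### 3.1 Good pairs

Fix a commodity $(k,t)$. A pair $(a,b)$ is *short* if $d(a,b)\le8Z_k$. An arc $g\in A_H$ is *affordable* if $c^0_g\le8C$.

**Definition 3.** A pair is *$0$-good* if it is short. For $\ell\ge1$, let $\Gamma^\ell(a,b)$ be the set of affordable arcs $g$ such that $(a,g)$ and $(g,b)$ are both $(\ell-1)$-good. The pair $(a,b)$ is *$\ell$-good* if it is short or if
$$\sum_{g\in\Gamma^\ell(a,b)}u_{[a,g,b]}>\theta\,u_{[a,b]}.\tag{13}$$

The next lemma is the main step. It holds because the total $u$-mass of all pairs is $O(h^2)u_\emptyset$, however large the graph is.

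**Lemma 3.** *For every commodity, the pair $(\vdash,\dashv)$ is $L$-good.*

*Proof* Each edge has two orientations. Thus (5) gives $\sum_bu_{[a,b]}\le(2h+1)u_{[a]}$ and $\sum_au_{[a]}\le(2h+1)u_\emptyset$. It follows that
$$\sum_{a,b}u_{[a,b]}\le(2h+1)^2u_\emptyset\le9h^2u_\emptyset.\tag{14}$$

Consider three events for the random tree of Section 2.1:

(i) Some splitting arc is not affordable.

(ii) The pair of some leaf is not short.

(iii) Some node $(\ell,a,b)$ splits at an arc of $\Gamma^\ell(a,b)$, although $(a,b)$ is not $\ell$-good.

By Lemma 1(b) and Markov's inequality, (i) and (ii) each have probability at most $1/4$. If $C=0$ or $Z_k=0$, the corresponding probability is zero. By Lemma 1(a), (9), the failure of (13), and (14), the expected number of nodes as in (iii) is at most
$$\frac1{u_\emptyset}\sum_{\ell=1}^L\ \sum_{(a,b)\text{ not }\ell\text{-good}}\ \sum_{g\in\Gamma^\ell(a,b)}u_{[a,g,b]}\le9Lh^2\theta=\frac14.$$

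Hence some outcome avoids all three events. In this tree, we show from the leaves upwards that every node $(\ell,a,b)$ has an $\ell$-good pair. The pairs of the leaves are short. An internal node splits at an affordable arc, and by induction both children have $(\ell-1)$-good pairs. Its splitting arc therefore lies in $\Gamma^\ell(a,b)$. Since (iii) does not occur, $(a,b)$ is $\ell$-good. Applying this to the root proves the lemma. ∎

### 3.2 Sampling first-stage edges

**Algorithm 1:** $\mathrm{Sample}(\ell,a,b)$

1. If $\ell=0$ or $u_{[a,b]}=0$, stop.
2. Make $N$ independent draws. Each draw returns $g\in A_H$ with probability $u_{[a,g,b]}/(2h\,u_{[a,b]})$, and nothing with the remaining probability.
3. For each draw that returns an affordable arc $g$, select its edge. Then call $\mathrm{Sample}(\ell-1,a,g)$ and $\mathrm{Sample}(\ell-1,g,b)$ with fresh randomness.

By (5), the probabilities of the arcs in Step 2 sum to at most one. The procedure treats $\vdash$ and $\dashv$ as symbols, so it does not depend on a commodity. Let $n_\ell$ be the largest possible number of edges selected by a call at level $\ell$, including its subcalls. Then $n_0=0$ and $n_\ell\le N(1+2n_{\ell-1})$, so $n_\ell\le(3N)^\ell$.

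**Lemma 4.** *Let $0\le\ell\le L$, let $(a,b)$ be $\ell$-good for commodity $(k,t)$, and let $Y$ be the set of edges selected by $\mathrm{Sample}(\ell,a,b)$. With probability at least $1-(2^\ell-1)/(2h)$, there is a walk from $\operatorname{head}(a)$ to $\operatorname{tail}(b)$ whose edges in $H\setminus Y$ have total $c^k$-cost at most $8\cdot2^\ell Z_k$.*

*Proof* We use induction on $\ell$. For a short pair the walk always exists, which covers $\ell=0$.

Otherwise (13) holds. Together with (5), it implies $u_{[a,b]}>0$. Each draw lies in $\Gamma^\ell(a,b)$ with probability at least $\theta/(2h)$. All $N$ draws miss this set with probability at most
$$\exp\big(-N\theta/(2h)\big)=\exp(-L-1)\le1/(2h).$$

Suppose some draw lies in the set, and condition on the first such arc $g$. Its edge is selected, and both subcalls are made on $(\ell-1)$-good pairs. If both succeed, their walks and $g$ form the required walk. The total failure probability is at most
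$$\frac1{2h}+2\cdot\frac{2^{\ell-1}-1}{2h}=\frac{2^\ell-1}{2h}.\qquad∎$$

### 3.3 Overall framework

Connecting every terminal separately could lose a factor $n$ in the second stage. We avoid this by first merging terminals along cheap edges.

**Algorithm 2:** Rounding

1. Let $F^0$ be a maximal forest in $E\setminus H$. For each $k$, let $F^k$ be a maximal forest in $\{e:c^k_e\le Z_k/h\}$.
2. For each $k$, choose one *representative* from $T^k$ in every component of $(V,F^0\cup F^k)$ that meets $T^k$ and does not contain $r$.
3. Run $\mathrm{Sample}(L,\vdash,\dashv)$ independently $R=\lceil\log(3h|K|)\rceil$ times. Let $E^0$ consist of $F^0$ and all selected edges.
4. For each $k$ and each of its representatives $t$, find a shortest $r$–$t$ path, with length zero on $E^0$ and length $c^k$ elsewhere. Let $E^k$ consist of $F^k$ and the edges of these paths outside $E^0$.

**Proposition 1.** *Algorithm 2 returns a feasible solution. With probability at least $1/2$, its cost is at most*
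$$c^0(F^0)+\sum_kp^kc^k(F^k)+\rho_L\,v,\qquad\text{where }\ \rho_L=8R(3N)^L\le2^{3L^2+O(L\log(2L))}\log(2|K|).$$

*Proof* Every terminal of scenario $k$ is joined by $F^0\cup F^k$ to $r$ or to a representative. Step 4 therefore gives a feasible solution.

We next count the representatives of scenario $k$. The node sets of their components belong to $\mathcal W^k$ and have disjoint sets of entering arcs. By maximality of the forests, every such arc $a$ lies in $A_H$ and has $c^k_a>Z_k/h$. Summing (1) over these components and using (2), their number is at most
$$x(H)+z^k(\{a:c^k_a>Z_k/h\})\le h/2+h.$$
This also holds if $Z_k=0$.

Fix a representative $t$ of scenario $k$. By Lemmas 3 and 4, each run in Step 3 succeeds for $(k,t)$ with probability at least $1/2$. Success means that some $r$–$t$ walk has $c^k$-cost at most $8hZ_k$ on its unselected edges of $H$. The edges of the walk outside $H$ can be replaced by paths in $F^0$. So one successful run ensures that the path found in Step 4 has length at most $8hZ_k$.

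The probability that some representative has no successful run is at most $\frac32h|K|\,2^{-R}\le1/2$. Outside this event, the paths of scenario $k$ cost at most $12h^2Z_k$ in total, for every $k$. Step 3 selects at most $R(3N)^L$ edges, each of first-stage cost at most $8C$. Since $12h^2\le\rho_L$, the cost bound follows.

Finally, $3N=216L(L+1)2^{3L}$ and $R\le(L+3)\log(2|K|)$, which gives the estimate for $\rho_L$. ∎

*Proof of Theorem 4* Take $L=\lceil\frac12\sqrt{\log n}\rceil$. Each forest has fewer than $n$ edges, so
$$c^0(F^0)+\sum_kp^kc^k(F^k)\le\frac{2nC}{h}+\frac nh\sum_kp^kZ_k\le2n\,2^{-\frac12\sqrt{\log n}}\,v.$$
Moreover, $3L^2+O(L\log(2L))=(\frac34+o(1))\log n$. Hence $\rho_L=O(n^{4/5}\log(2|K|))$, and Proposition 1 gives the stated bound.

The LP is solvable in polynomial time by Theorem 1. Step 3 makes $O(R(3N)^L)$ draws, which is polynomial for this $L$. The other steps compute forests and shortest paths. If $\log|K|\le n^{1/6}$, the second term of the factor is $O(n^{29/30})$ and is absorbed by the first. ∎

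In Theorem 2, the earlier bounds stay at most 2 while $\mathrm{OPT}=2\sqrt{|K|}$, although all objective coefficients are integers. A different choice of $L$ shows that this cannot happen for the new model, whatever the size of the graph.

**Corollary 1.** *Suppose that every non-zero coefficient $c^0_e$ or $p^kc^k_e$ is at least 1, and let $v=v(\text{LP-SDC}_4)$. Then*
$$\mathrm{OPT}\le(v+2)^{O(\log(v+2))}\log(2|K|).$$

*Proof* If $v\ge n$, Theorem 4 gives $\mathrm{OPT}=O(v^2\log(2|K|))$. Otherwise take the least $L\ge1$ with $h>2v$. Then $h\le\max\{2,4v\}\le4n$, so this $L$ is allowed. Edges of $F^0$ have $c^0_e\le2v/h<1$, and edges of $F^k$ have $p^kc^k_e\le v/h<1$. All forests therefore cost zero. Proposition 1 gives $\mathrm{OPT}\le\rho_Lv$ with $L\le\log(v+2)+2$. ∎

## 4 Conclusions

Coupling the scenarios through pairs and triples of first-stage edges gives a relaxation that is solvable in polynomial time and strictly stronger than that of $(\mathrm{SDC}_3^{FB})$. On some instances it improves both the LP bound and the Lagrangian bound of [10] by a factor $\Omega(\sqrt n)$. On the class of instances with at most $2^{n^{1/6}}$ scenarios, it lowers the worst-case gap from $\Omega(n/\log n)$ to $n/2^{\Omega(\sqrt{\log n})}$.

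The worst-case gain proved here is smaller than any fixed power of $n$. We do not know whether a polynomial-size formulation can achieve a gap of $n^{1-\varepsilon}$ for some fixed $\varepsilon>0$ with polynomially many scenarios. It also remains to be tested whether generating parts of the blocks on demand helps in branch-and-cut.
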